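# The Statistical Price of Unknown Costs in One-Shot Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-shot strategic learner must perform well under every cost in an uncertainty set. Rosenfeld and Rosenfeld (2024) gave guarantees of order $n^{-1/2}$ for this problem and illustrated its difficulty on two Gaussian classes. Yet in that model, both known costs and adversarial perturbations permit the faster rate $d/n$. We determine when unknown costs permit it too. For weighted $\ell_p$ costs with interval uncertainty, the optimal excess worst-case error of a linear classifier is of order $\sqrt{d/n}$ for $2\le p<\infty$, of order $d/n+\sqrt{(\log d)/n}$ for $1\le p<2$, and of order $d/n$ for $p=\infty$. One feature of uncertain cost suffices for the slow terms. This classification holds when the best achievable worst-case error is at most $1/4$. That threshold is sharp: beyond it, the rate can be $\sqrt{d/n}$ for every $p$.

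## 1 Introduction

An institution that publishes a decision rule can expect people to adapt to it, but rarely knows what adapting costs them. If the rule is deployed only once, those costs cannot be discovered by trial and error. Rosenfeld and Rosenfeld (2024), henceforth RR, therefore propose minimizing the worst-case risk over a set of plausible costs. Their guarantees pass through a hinge surrogate and have statistical error of order $X/\sqrt n$, where $X$ bounds the norm of the features.

It is natural to hope for more on benign data. RR's own example (their Theorem 3.2) is a pair of spherical Gaussians, where $X\approx\sqrt d$ and their rate reads $\sqrt{d/n}$. With a known cost, manipulation is undone by shifting the intercept, and the optimal rate is $d/n$. The rate remains $d/n$ against an adversary who perturbs each point within an arbitrary norm ball (Dan et al., 2020). An adversary who only picks one cost for the whole population appears weaker still.

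We show that this adversary can nevertheless make learning harder, and we determine by how much. Up to constants, the number of samples needed to come within a small $\varepsilon$ of the best worst-case error is:

| Cost | Samples |
|---|---|
| Known | $d/\varepsilon$ |
| Unknown, $1\le p<2$ | $d/\varepsilon+(\log d)/\varepsilon^2$ |
| Unknown, $2\le p<\infty$ | $d/\varepsilon^2$ |
| Unknown, $p=\infty$ | $d/\varepsilon$ |

For the Euclidean cost, then, the order $\sqrt{d/n}$ cannot be improved even on spherical Gaussians. For any fixed $p<2$, the dimension in the slow term can be replaced by its logarithm.

The cause is particular to strategic response. Predictable gaming is harmless, so a robust classifier gains by drawing users' effort toward features whose costs it knows, *even features that are pure noise*. There can be exponentially many equally good ways to do this. A faint signal in those features breaks the tie, and the learner must detect it. Our upper bounds show that for $p<2$ the near-optimal classifiers can never form such a rich set.

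### 1.1 Related work

**Strategic learning with uncertain costs.** The model is due to Hardt et al. (2016). Levanon and Rosenfeld (2021) experiment with minimax training over costs, and RR give the guarantees that are our starting point. Alhanouti et al. (2026) let the uncertainty set depend on earlier decisions. Kaur et al. (2026) show, for regression, that manipulable but predictive features can be worth keeping. To our knowledge, optimal statistical rates for RR's Gaussian problem were not known.

**Gaussian classification.** The rate $d/n$ without manipulation is established by Li et al. (2017). Schmidt et al. (2018) used this model to study the sample complexity of adversarial robustness. The closest result to ours is that of Dan et al. (2020), whose plug-in rule achieves order $d/n$, in probability, for every norm. Their objective involves one dual norm, while ours involves a difference of two.

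**Slow rates from ties.** That non-unique minimizers slow down learning is an old idea (Lee et al., 1998; Mendelson, 2008). Yang and Yuan (2026) characterize the global minimax regret of linear stochastic optimization by the Gaussian width of the feasible set. Our Bayesian lower bound, chaining and peeling arguments are standard. What is new is that cost uncertainty creates ties, together with matching bounds on how large the tied set can be.

## 2 Preliminaries

**Notation.** Let $d\ge2$. The label $y$ is uniform on $\{\pm1\}$, and $x\mid y\sim\mathcal N(y\mu,I_d)$ with $\mu$ unknown. The learner sees $n$ unmanipulated examples and outputs a linear classifier $(\beta,b)$. We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ and $\varphi$ for the normal CDF and density, and $q$ for the exponent conjugate to $p\in[1,\infty]$.

**Costs and uncertainty.** As in RR, the cost of moving from $x$ to $x'$ is a non-decreasing function of $\|\Sigma^{1/2}(x'-x)\|_p$, and users will pay to move up to distance $u_*$ in this norm. By RR's Lemma 2.3, a user ends up accepted exactly when
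$$\beta^\top x+b+u_*\|\Sigma^{-1/2}\beta\|_q\ge0,$$
apart from ties of probability zero.

We use the uncertainty sets of their Section 5.1, which we call *boxes*. Here $\Sigma$ is diagonal, and the reach $u_*\Sigma_{ii}^{-1/2}$ along feature $i$ lies in a known interval $[\ell_i,u_i]$ with $\ell_i>0$. As the cost ranges over the box $\mathcal C$, the attainable gain in score sweeps out $[N_-(\beta),N_+(\beta)]$, where
$$N_-(\beta)=\|(\ell_i\beta_i)_i\|_q,\qquad N_+(\beta)=\|(u_i\beta_i)_i\|_q .$$
The half-width of this interval is $h=\frac12(N_+-N_-)$.

A box is *$(\rho,\kappa)$-bounded* if $N_+(\beta)\le\rho\|\beta\|$ for all $\beta$ and $u_i\le\kappa\ell_i$ for all $i$. The first condition corresponds to RR's bound on the dual norm. The second says that each reach is known to within a factor $\kappa$.

**Excess risk.** Let $W_\mu(\beta,b)$ be the largest strategic 0-1 risk over $\mathcal C$, and let $V(\mu)=\inf_{\beta,b}W_\mu(\beta,b)$. For $v<1/2$ define
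$$\mathcal E_v(\mathcal C)=\inf_{\text{learners}}\ \sup_{\|\mu\|\le M,\ V(\mu)\le v}\ \mathbb E\big[W_\mu(\hat\beta,\hat b)-V(\mu)\big].$$
Learners know $\mathcal C$, may randomize, and have unlimited computation. Let $\mathcal E^*_v$ be the supremum of $\mathcal E_v(\mathcal C)$ over $(\rho,\kappa)$-bounded boxes. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p,\rho,\kappa,M,v$, but never on $n$, $d$ or the box.

### 2.1 Reducing to an Objective on the Sphere

For a unit vector $\beta$ put
$$r(a,t)=\tfrac12\big[\Phi(-a-t)+\Phi(t-a)\big],\qquad F_\mu(\beta)=r(\beta^\top\mu,h(\beta)),\qquad \Delta(\beta)=F_\mu(\beta)-V(\mu).$$
We call $b=-\frac12(N_+(\beta)+N_-(\beta))$ the *centered* intercept.

**Lemma 2.1.** *We have $V(\mu)=\min_{\|\beta\|=1}F_\mu(\beta)$. If $V(\mu)\le v<1/2$ and $\|\beta\|=1$, the excess $W_\mu(\beta,b)-V(\mu)$ is at least $(\frac12-v)\Delta(\beta)$ for every $b$. It is at most $\Delta(\beta)/(\frac12-v)$ for the centered $b$.*

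All proofs are in the appendices.

## 3 The Difficulty Caused by One Uncertain Feature

Take $p=2$ and $\mu=2e_1$, so that only the first feature is informative. Suppose its reach lies in $[1,2]$, while every other feature has reach exactly $3$. The obvious classifier $e_1$ has $h=1/2$.

Now move weight $t$ into any direction orthogonal to $e_1$. To second order, the signal falls by $t^2$ and $h$ falls by $11t^2/8$. The worst-case error changes by a positive multiple of $(1-\frac{11}{8}\tanh 1)\,t^2$, which is negative. So every minimax classifier uses the noise features, and all directions among them are tied.

**Hardness results.** Such ties exist for every finite $p$, and they limit every learner.

**Theorem 3.1.** *Fix $p<\infty$, $\kappa>1$ and $M\ge3$. If $p>2$, let $\rho>0$ be arbitrary. If $p\le2$, let $\rho$ be at least a suitable $\rho_0(p,\kappa)$. For each $d$ there is a $(\rho,\kappa)$-bounded box, in which only one feature has an uncertain cost, such that for all $n$,*
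$$\mathcal E_{1/4}(\mathcal C)\gtrsim\begin{cases}\min\{1,\sqrt{d/n}\}, & 2\le p<\infty,\\ \min\{1,\sqrt{(\log d)/n}\}, & 1\le p<2.\end{cases}$$
*The bounds persist if the learner outputs a lottery over linear classifiers and the cost is chosen before the lottery is drawn.*

**The surrogate objective.** The same obstruction applies to the worst-case strategic hinge risk, RR's Equation (3).

**Proposition 3.2.** *Fix $2\le p<\infty$, $\kappa>1$ and $B>0$, and let $\rho$ be large enough in terms of these. For each $d$ there is a $(\rho,\kappa)$-bounded box with the following property. Over classifiers with $\|\beta\|\le B$, every learner has expected excess worst-case strategic hinge risk at least $c\min\{1,\sqrt{d/n}\}$ for some $\|\mu\|\le3$, where $c=c(p,\kappa,B)>0$.*

RR's algorithms minimize a convexified version of this objective, with dual norm regularization $\lambda\ge1/2$. This breaks the tie by giving up the gain. For the boxes of Theorem 3.1 and $\mu=2e_1$, its population minimizer (with free intercept) ignores the noise features and has excess 0-1 risk bounded away from zero. See Appendix B.4.

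## 4 Matching the Lower Bounds

The *plug-in rule* computes $\hat\mu=\frac1n\sum_iy_ix_i$, minimizes $F_{\hat\mu}$ over the sphere, and centers the intercept. Its error depends on the size of the set of near-minimizers of $F_\mu$.

### 4.1 Controlling the Near-Optimal Classifiers

The midpoint of two unit vectors is shorter than both, so its score is less noisy. If the endpoints are nearly optimal, this advantage must be offset by a larger $h$ at the midpoint. Only the curvature of $N_-$ can supply that, and this curvature is measured in $\ell_q$.

**Lemma 4.1.** *Suppose the box is $(\rho,\kappa)$-bounded, $\|\mu\|\le M$ and $V(\mu)\le1/4$. There is $K=K(\rho,M)$ such that for $2\le q<\infty$ and all unit $\beta,\beta'$,*
$$\|\beta-\beta'\|^2\le K\big(\Delta(\beta)+\Delta(\beta')\big)+K(\kappa-1)(q-1)\|\beta-\beta'\|_q^2 .$$
*The inequality holds without its last term in two cases:*

- *$h$ is convex, for any $q$;*
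- *$q=\infty$, and $N_-(\beta)$ and $N_-(\beta')$ are attained at the same coordinate with the same sign.*

When $q>2$, two distant near-optimal classifiers must therefore differ substantially in some single coordinate. The unit ball has room for only $d^{O(1)}$ points that are pairwise so separated. Applying this at every scale produces the $\log d$.

### 4.2 Rates for the Plug-In Rule

**Theorem 4.2.** *Suppose the box is $(\rho,\kappa)$-bounded and $\|\mu\|\le M$. The expected excess worst-case error of the plug-in rule is:*

1. *$\lesssim\sqrt{d/n}$, if $V(\mu)\le v<1/2$;*
2. *$\lesssim d/n$, if $V(\mu)\le1/4$ and either $h$ is convex, or $1<p\le2$ and $\kappa\le\kappa_0$, where $\kappa_0=\kappa_0(p,\rho,M)>1$;*
3. *$\lesssim d/n+\sqrt{(\log d)/n}$, if $V(\mu)\le1/4$ and $1\le p<2$.*

The function $h$ is convex when the cost is known up to a common scale factor. It is also convex for every box when $p=\infty$, since then $h(\beta)=\frac12\sum_i(u_i-\ell_i)|\beta_i|$.

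## 5 Identifying the Optimal Rates

Known costs already force the rate $\min\{1,d/n\}$ (Appendix B.3). Combining this with Theorems 3.1 and 4.2 gives the full classification.

**Theorem 5.1.** *Fix $\kappa>1$, $M\ge3$ and $\rho>0$, with $\rho\ge\rho_0(p,\kappa)$ if $p\le2$. For all $n\ge1$ and $d\ge2$,*
$$\mathcal E^*_{1/4}\asymp\begin{cases}\min\{1,\ d/n+\sqrt{(\log d)/n}\}, & 1\le p<2,\\ \min\{1,\ \sqrt{d/n}\}, & 2\le p<\infty,\\ \min\{1,\ d/n\}, & p=\infty.\end{cases}$$

**Better cost estimates help only for some norms.** Hold $\rho$ fixed. For $1<p\le2$, Theorem 4.2(2) says that sufficiently accurate costs restore the rate $d/n$. For $2<p<\infty$, Theorem 3.1 says that no $\kappa>1$ is accurate enough.

**The threshold $1/4$ is sharp.** Above it, an extreme cost may cause most of one class to be misclassified. Noise in the score can then help, and ties appear whatever the norm.

**Theorem 5.2.** *Fix $v\in(1/4,1/2)$ and $\kappa>1$, and let $M,\rho$ be large enough in terms of these. Then $\mathcal E_v^*\asymp\min\{1,\sqrt{d/n}\}$ for every $p\in[1,\infty]$.*

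## 6 Conclusion

Unknown costs change both the best attainable error and the speed at which it can be learned. In RR's Gaussian model, the order $\sqrt{d/n}$ is optimal for $2\le p<\infty$. For the other norms it can be improved by exactly the amounts in Theorem 5.1, provided the attainable error is at most $1/4$. Like RR, we treat linear classifiers only. Our upper bounds are statistical: they assume spherical Gaussian classes and make no claim about running time.

## Impact Statement

The minimax classifiers in our constructions reward effort on irrelevant features. This improves accuracy but wastes users' effort, which the objective does not count. The constructions are meant to establish limits, and are not recommendations for policy.

## A Proof of Lemma 2.1

We use throughout that
$$-\partial_ar=\tfrac12[\varphi(a-t)+\varphi(a+t)]\in(0,\tfrac12),\qquad \partial_tr=-\partial_ar\cdot\tanh(at),\tag{1}$$
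and that all second partial derivatives of $r$ are at most $1/4$ in absolute value. In particular, $F_\mu(\beta)$ is $\frac12$-Lipschitz in $\mu$.

Let $\|\beta\|=1$ and $a=\beta^\top\mu$. Under a given cost the risk is $r(a,t)$, where $t$ is $b$ plus the gain in score. Over the box, $t$ covers an interval of length $2h(\beta)$.

If $a\ge0$, then $r(a,\cdot)$ is even and non-decreasing in $|t|$. Hence $W_\mu\ge F_\mu$, with equality for the centered intercept, and $F_\mu\le r(0,h)=1/2$. If $a<0$, both $W_\mu$ and $F_\mu$ lie in $[1/2,1]$. Constant classifiers have risk $1/2$. This gives the formula for $V$.

The two comparisons are immediate when $a\ge0$. When $a<0$ they hold because both $W_\mu-V$ and $\Delta$ lie in $[\frac12-v,1]$. For the same reason, the lower comparison holds for a constant classifier if we assign it an arbitrary direction. ∎

## B Proofs of the Lower Bounds

### B.1 From ties to lower bounds

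Let $k=d-1$. Let $\Omega\subset\mathbb R^k$ be one of:

- the *cube* $\{\pm k^{-1/2}\}^k$, with $d_\Omega=d$;
- the *cross* $\{\pm e_1,\dots,\pm e_k\}$, with $d_\Omega=\log d$.

For $0<\delta\le1/10$ set $\eta=\delta\min\{1,\sqrt{d_\Omega/n}\}$. Draw $\omega$ uniformly from $\Omega$, and generate the sample with $\mu=(m,\eta\omega)$ for a fixed $m$.

**Lemma B.1.** $\mathbb E\,\|\mathbb E[\omega\mid\text{sample}]\|^2\le3\delta^2$.

*Proof.* A sufficient statistic for $\omega$ is $Y=\tau\omega+g$, where $g\sim\mathcal N(0,I_k)$ and $\tau^2=n\eta^2\le\delta^2d_\Omega$.

For the cube, the posterior mean has coordinates $k^{-1/2}\tanh(\tau Y_j/\sqrt k)$. Since $d\le2k$, its expected squared norm is at most
$$(\tau^2/k)(1+\tau^2/k)\le2\delta^2(1+2\delta^2)\le3\delta^2.$$

For the cross, the coordinates are $\sinh(\tau Y_j)/\sum_i\cosh(\tau Y_i)$. The denominator is at least $k$, and
$$\mathbb E\sinh^2(\tau Y_j)\le\tfrac12(e^{4\tau^2}-1)\le2\tau^2e^{4\tau^2}.$$
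So the expected squared norm is at most $2\tau^2e^{4\tau^2}/k\le4\delta^2(\log d)/\sqrt d\le3\delta^2$. ∎

**Lemma B.2.** *Let $f_\xi(\beta)$, for $\xi\in\mathbb R^k$, be losses such that for some map $G$ and all $\beta,\xi$,*
$$|f_\xi(\beta)-f_0(\beta)+G(\beta)^\top\xi|\le L\|\xi\|^2,\qquad\|G(\beta)\|\le L.$$
*Suppose that for each $\omega\in\Omega$, some minimizer $\beta_\omega$ of $f_0$ has $G(\beta_\omega)^\top\omega\ge\gamma>0$. If $\delta\le\gamma/(8L)$, every learner satisfies*
$$\mathbb E\big[f_{\eta\omega}(\hat\beta)-\inf f_{\eta\omega}\big]\ge\gamma\eta/2.$$

*Proof.* Conditioning on the sample and applying Lemma B.1 gives $\mathbb E[G(\hat\beta)^\top\omega]\le2L\delta$. Hence
$$\mathbb Ef_{\eta\omega}(\hat\beta)\ge\min f_0-2L\delta\eta-L\eta^2.$$
Also $\inf f_{\eta\omega}\le f_{\eta\omega}(\beta_\omega)\le\min f_0-\gamma\eta+L\eta^2$. Since $\eta\le\delta$, the difference is at least $\eta(\gamma-4L\delta)\ge\gamma\eta/2$. ∎

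### B.2 Proof of Theorem 3.1

**The box.** Write $\beta=(\beta_1,z)$, and let $\nu=\max_{\|z\|=1}\|z\|_q$. Take $\Omega$ to be the cube if $p\ge2$ and the cross if $p<2$. Then $\|\omega\|_q=\nu$ for all $\omega\in\Omega$. For parameters $R,H,\Lambda>0$ set
$$[\ell_1,u_1]=[R,R+2H],\qquad \ell_i=u_i=\Lambda/\nu\quad(i\ge2).\tag{2}$$
This box is $(R+2H+\Lambda,\ 1+2H/R)$-bounded. Define
$$w(c,s)=\tfrac12\big(\|((R+2H)c,\,s)\|_q-\|(Rc,\,s)\|_q\big).$$
The derivative of $\|(x,s)\|_q$ in $s>0$ is $(s/\|(x,s)\|_q)^{q-1}$, which decreases in $|x|$. So $w$ is non-increasing in $s\ge0$; the case $q=\infty$ follows by taking limits. Since $q>1$, we also have $w(c,s)\to0$ as $s\to\infty$. Therefore
$$h(\beta)=w(\beta_1,\Lambda\|z\|_q/\nu)\ge w(\beta_1,\Lambda\|z\|),\tag{3}$$
with equality whenever $z$ is a multiple of an element of $\Omega$.

Let $\mu_0=2e_1$. Directions with $\beta_1<0$ have $F_{\mu_0}>1/2$. By (3), $V(\mu_0)$ is thus the minimum over $t\in[0,1]$ of
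$$f(t)=r\Big(2\sqrt{1-t^2},\ w\big(\sqrt{1-t^2},\Lambda t\big)\Big).$$
This function does not depend on $d$. If $t_*$ minimizes it, then $\beta_\omega=(\sqrt{1-t_*^2},\,t_*\omega)$ minimizes $F_{\mu_0}$ for every $\omega\in\Omega$.

**Making $t_*$ positive.** If $p\le2$, take $R=1$ and $H=\frac12\min\{\kappa-1,1\}$. Since $r(2,0)<r(2,H)=f(0)$, some $t>0$ has $r(2\sqrt{1-t^2},0)<f(0)$. Then $f(t)<f(0)$ for a sufficiently large $\Lambda=\Lambda(p,\kappa)$. Put $\rho_0=2+\Lambda$.

If $2<p<\infty$, take $R=\Lambda=\rho/3$ and $H=\frac12\min\{R,(\kappa-1)R,1\}$. Now $1<q<2$, and as $t\to0$,
$$w\big(\sqrt{1-t^2},\Lambda t\big)=H-\frac{\Lambda^q}{2q}\big(R^{1-q}-(R+2H)^{1-q}\big)t^q+O(t^2).$$
The first argument of $r$ changes by only $O(t^2)$, and $\partial_tr(2,H)>0$. So again $f(t)<f(0)$ for small $t>0$.

In both cases the box is $(\rho,\kappa)$-bounded and $t_*>0$.

**The bound.** Apply Lemma B.2 with $f_\xi=F_{(2,\xi)}$, $G(\beta)=-\partial_ar(2\beta_1,h(\beta))\,z$ and $L=1/2$. The quantity $\gamma=G(\beta_\omega)^\top\omega$ is positive and independent of $\omega$ and $d$. Take $\delta=\min\{1/10,\gamma/4\}$.

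Every mean in the prior has $\|\mu\|\le3$ and $V(\mu)\le r(2,\frac12)+\delta/2<0.09$. Lemma B.2 gives $\mathbb E\Delta(\hat\beta)\ge\gamma\eta/2$, and Lemma 2.1 turns this into the claimed bound.

**Lotteries.** Average the risk over the two extreme costs. A classifier with unit direction $\beta$ contributes $\frac12[r(a,t-h)+r(a,t+h)]$ for some $t$, where $a=\beta^\top\mu$ and $h=h(\beta)$.

If $|t|+h\le a$, this is at least $r(a,h)$, because $r(a,\cdot)$ is even and convex on $[-a,a]$. Otherwise one of the two risks is at least $1/4$. So the contribution is at least $\min\{F_\mu(\beta),1/8\}$, which is at least $V(\mu)+\Delta(\beta)/30$. The same holds for constant classifiers. Now apply Lemma B.2 to a draw from the lottery. ∎

### B.3 Known costs

We include this known bound (Li et al., 2017) for completeness. Take $\ell_i=u_i=\rho/d$, so that $h=0$. Use the cube prior with $m=2$ and $\delta=1/10$. Then
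$$\Delta(\beta)=\Phi(-\beta^\top\mu)-\Phi(-\|\mu\|)\ge\varphi(3)\,(\|\mu\|-\beta^\top\mu).$$
Here $\|\mu\|=\sqrt{4+\eta^2}$, while Lemma B.1 gives $\mathbb E\,\hat\beta^\top\mu\le\sqrt{4+3\delta^2\eta^2}$. Hence $\mathbb E\Delta(\hat\beta)\gtrsim\eta^2\gtrsim\min\{1,d/n\}$, and Lemma 2.1 applies. ∎

### B.4 Proof of Proposition 3.2

Let $\psi_s(x)=\mathbb E(x+sZ)_+$ with $Z$ standard normal. For $s>0$ we have $\psi_s'\in(0,1)$ and $0<\psi_s''\le\varphi(0)/s$. With $s=\|\beta\|$, $a=\beta^\top\mu$, and $t$ equal to $b$ plus the gain in score, the strategic hinge risk is
$$\tfrac12[\psi_s(1-a-t)+\psi_s(1-a+t)].\tag{4}$$
This is even and convex in $t$, and strictly convex if $\beta\ne0$. So the centered intercept is optimal, and the resulting worst-case risk is (4) at $t=h(\beta)$. Call it $f_\xi(\beta)$ when $\mu=(2,\xi)$. The expansion in Lemma B.2 holds with $L=B$, and $G(\beta)$ is a positive multiple of $z$.

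Use the box (2) with $R=1$ and $H=\frac12\min\{\kappa-1,1\}$. By (3), minimizing $f_0$ reduces to minimizing a continuous function of $(\beta_1,\|z\|)$ that does not depend on $d$.

Among vectors with $z=0$, a minimizer $\beta_1e_1$ has $\beta_1>0$. Indeed, the risk is below $1$ for small $\beta_1>0$, and at least $1$ for $\beta_1\le0$. Replacing $h$ by $0$ strictly lowers the value (4) of this minimizer. By continuity, the strict improvement survives a rotation to $\beta_1(\sqrt{1-\epsilon^2},\epsilon\omega)$ for a small $\epsilon>0$. The true $h$ of the rotated vector tends to $0$ as $\Lambda\to\infty$.

So for a large $\Lambda=\Lambda(p,\kappa,B)$, the reduced problem is minimized at some $\|z\|>0$. Lemma B.2 then applies with the cube and with $\gamma>0$ independent of $d$. ∎

**The regularized objective.** RR's Equation (4) adds $\lambda$ times the gain in score inside the maximum. The slope of our expression (4) in $t$ is at least $-1/2$, so for $\lambda\ge1/2$ the maximum occurs at the gain $N_+(\beta)$. After this gain is absorbed into the intercept, the objective is the ordinary hinge risk plus $\lambda N_+(\beta)$.

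At $\mu_0$, deleting a nonzero $z$ strictly lowers the first term, because $\psi_s$ increases strictly with $s$. It does not raise the second. Every minimizer therefore has $z=0$. In the setting of B.2, its worst-case 0-1 risk is at least $f(0)>V(\mu_0)$.

## C Proof of Lemma 4.1

**The level curve.** Write $V=V(\mu)$, so that $\Phi(-M)\le V\le1/4$. For $t\in[0,\rho]$, let $A(t)>0$ be the unique solution of $r(A(t),t)=V$. By (1),
$$A'(t)=\tanh(tA(t)).$$
So $A$ is non-decreasing and convex. We have $A(0)=\Phi^{-1}(1-V)>2/3$. Since $r(M+t,t)\le\Phi(-M)$, we also have $A(t)\le\bar A:=M+\rho$.

The hypothesis $V\le1/4$ gives
$$\Phi(t-A(t))=2V-\Phi(-A(t)-t)\le\tfrac12-\Phi(-\bar A-\rho).$$
Hence $A(t)-t\ge\alpha_0$ for some $\alpha_0=\alpha_0(\rho,M)>0$.

For unit $\beta$ let $S(\beta)=A(h(\beta))-\beta^\top\mu$. Since $\Delta(\beta)=r(\beta^\top\mu,h)-r(A(h),h)\ge0$, equation (1) gives
$$0\le S(\beta)\le\Delta(\beta)/\varphi(\bar A+\rho).\tag{5}$$

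**The midpoint.** Put $\bar\beta=\frac12(\beta+\beta')$, $e=\frac12(\beta-\beta')$, $s=\|\bar\beta\|$ and $\bar S=\frac12(S(\beta)+S(\beta'))$. Then $s^2=1-\|e\|^2$, so $1-s\ge\|e\|^2/2$.

If $\bar S\ge1/3$, then $\|e\|^2\le3\bar S$, and (5) finishes the proof. Otherwise $\bar\beta^\top\mu\ge1/3$, so $s\ge1/(3M)$.

Let $\alpha+\theta t$ be the tangent line to $A$ at $\bar t=h(\bar\beta/s)$. Then $0\le\theta\le1$ and $\alpha\ge A(\bar t)-\bar t\ge\alpha_0$. Convexity of $A$ and homogeneity of $h$ give
$$\bar S\ge\alpha+\theta\,\frac{h(\beta)+h(\beta')}2-\bar\beta^\top\mu,\qquad 0\le sS(\bar\beta/s)=\alpha s+\theta h(\bar\beta)-\bar\beta^\top\mu .$$
Subtracting,
$$\bar S\ge\frac{\alpha_0}{2}\|e\|^2+\theta\Big[\frac{h(\beta)+h(\beta')}2-h(\bar\beta)\Big].$$
If $h$ is convex, the bracket is non-negative and we are done. In general, convexity of $N_+$ yields
$$\alpha_0\|e\|^2\le2\bar S+\theta J,\qquad J:=\frac{N_-(\beta)+N_-(\beta')}2-N_-(\bar\beta).\tag{6}$$
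If $q=\infty$ and the same signed coordinate attains both norms, then $J\le0$ and we are done.

**The curvature.** For $2\le q<\infty$ we use the uniform smoothness of $\ell_q$ (Ball et al., 1994):
$$\tfrac12\big(\|x+y\|_q^2+\|x-y\|_q^2\big)\le\|x\|_q^2+(q-1)\|y\|_q^2.$$
Since $\ell_i\le\rho$, it implies
$$J\le\sqrt{N_-(\bar\beta)^2+(q-1)N_-(e)^2}-N_-(\bar\beta)\le\frac{(q-1)\rho^2\|e\|_q^2}{2N_-(\bar\beta)}.$$
The denominator may be small, but then $\theta$ is small too. Because $N_+\le\kappa N_-$,
$$\theta\le\bar A\,\bar t\le\tfrac32M\bar A(\kappa-1)N_-(\bar\beta).$$
Thus $\theta J\le M\bar A\rho^2(\kappa-1)(q-1)\|e\|_q^2$. Substituting this and (5) into (6) proves the lemma. ∎

## D Proof of Theorem 4.2

By Lemma 2.1 it suffices to bound the expectation of $\hat\Delta=\Delta(\hat\beta)$. Write $\hat\mu=\mu+\sigma g$, with $\sigma=n^{-1/2}$ and $g\sim\mathcal N(0,I_d)$.

**Part 1.** We have $|F_{\hat\mu}-F_\mu|\le\sigma\|g\|/2$ uniformly on the sphere. So $\hat\Delta\le\sigma\|g\|$, which has expectation at most $\sqrt{d/n}$.

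**A basic inequality.** Fix a minimizer $\beta^*$ of $F_\mu$, and let $G(\beta)=-\partial_ar(\beta^\top\mu,h(\beta))\,\beta$. Then $\|G\|\le1/2$. Since $h$ is $\rho$-Lipschitz, $G$ is $K_1$-Lipschitz on the sphere for some $K_1=K_1(\rho,M)$. Taylor expansion in $\mu$ of the inequality $F_{\hat\mu}(\hat\beta)\le F_{\hat\mu}(\beta^*)$ gives
$$\hat\Delta\le\sigma\,(G(\hat\beta)-G(\beta^*))^\top g+\sigma^2\|g\|^2/4.\tag{7}$$

**Part 2.** For $1<p\le2$, set $\kappa_0=1+1/(2K(q-1))$ and note that $\|\cdot\|_q\le\|\cdot\|$. Under either hypothesis, Lemma 4.1 gives $\|\hat\beta-\beta^*\|^2\le2K\hat\Delta$. Then (7) implies $\hat\Delta\lesssim\sigma^2\|g\|^2$, and $\mathbb E\,\sigma^2\|g\|^2=d/n$.

**Part 3.** For $t>0$ let
$$T(t)=\{\beta:\|\beta\|=1,\ \Delta(\beta)\le t\},\qquad Z(t)=\sup_{\beta\in T(t)}(G(\beta)-G(\beta^*))^\top g.$$
We first prove
$$\mathbb EZ(t)\lesssim\sqrt{\log d}+\sqrt{td}.\tag{8}$$

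*Comparing distances.* Suppose $2<q<\infty$. For any $\epsilon>0$, interpolation and Young's inequality give
$$\|x\|_q^2\le\|x\|^{4/q}\|x\|_\infty^{2-4/q}\le\epsilon\|x\|^2+C_{\epsilon,q}\|x\|_\infty^2.$$
Choose $\epsilon$ so that $K(\kappa-1)(q-1)\epsilon\le1/2$. Lemma 4.1 then provides a constant $K_2\ge1$ such that
$$\|\beta-\beta'\|\le K_2\big(\sqrt t+\|\beta-\beta'\|_\infty\big)\qquad\text{for all }\beta,\beta'\in T(t).\tag{9}$$

*Splitting.* Take a subset of $T(t)$ of diameter at most $D$, where $D\ge4K_2\sqrt t$, and fix a point $\beta^0$ in it. For each $\beta$ in the subset, round the coordinates of $8K_2(\beta-\beta^0)/D$ toward zero. The result is an integer vector $\zeta$ with $\|\zeta\|_1\le\|\zeta\|^2\le64K_2^2$. There are at most $P=(2d+1)^{64K_2^2}$ such vectors.

Two points with the same $\zeta$ are within $D/(4K_2)$ in $\ell_\infty$. By (9) they are within $D/2$ in $\ell_2$. So the subset splits into at most $P$ parts of diameter at most $D/2$.

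*Chaining.* Start from $T(t)$ and split repeatedly. Level $j$ has at most $P^j$ cells, each of diameter at most $2^{1-j}$. Stop at the first level with $2^{1-j}<4K_2\sqrt t$. Choose a representative in each cell, taking $\beta^*$ at level $0$, and telescope $G(\beta)-G(\beta^*)$ along the representatives of the cells containing $\beta$.

The expected maximum of $N$ centered Gaussians of variance at most $a^2$ is at most $a\sqrt{2\log N}$. Bounding the final increment by Cauchy–Schwarz, we obtain
$$\mathbb EZ(t)\le K_1\sum_{j\ge1}2^{2-j}\sqrt{2j\log P}+4K_1K_2\sqrt{td},$$
which is (8).

If $q=\infty$, partition $T(t)$ according to a signed coordinate attaining $N_-$. By Lemma 4.1 this gives at most $2d$ cells of diameter at most $\sqrt{2Kt}$. One level of the same argument proves (8).

*Peeling.* By (8), we can choose $t_0\asymp\sigma\sqrt{\log d}+\sigma^2d$ such that $t_0\ge\sigma$ and $2\sigma\,\mathbb EZ(t)\le t/4$ for all $t\ge t_0$. Put $t_j=2^jt_0$. If $\hat\Delta\in(t_{j-1},t_j]$, doubling (7) and subtracting $\hat\Delta$ gives
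$$\hat\Delta\le2\sigma Z(t_j)-t_j/2+\sigma^2\|g\|^2/2.$$
Hence in all cases
$$\hat\Delta\le t_0+\frac{\sigma^2\|g\|^2}2+\sum_{j\ge1}\Big(2\sigma\big(Z(t_j)-\mathbb EZ(t_j)\big)-\frac{t_j}4\Big)_+ .$$
Each $Z(t)$ is $1$-Lipschitz in $g$, so its variance is at most $1$ by the Gaussian Poincaré inequality. Using $(x-a)_+\le x^2/(4a)$, the $j$th summand has expectation at most $4\sigma^2/t_j$. These sum to $4\sigma^2/t_0\le4\sigma$. Therefore $\mathbb E\hat\Delta\lesssim\sigma\sqrt{\log d}+\sigma^2d$. ∎

## E Proof of Theorem 5.2

The upper bound is Theorem 4.2(1).

For the lower bound, choose $\epsilon>0$ with $\Phi(\epsilon)/2<v$. For $m>0$ set $H=m+\epsilon$, and define
$$f(c)=r(mc,Hc)=\tfrac12\big[\Phi(\epsilon c)+\Phi(-(2m+\epsilon)c)\big],\qquad c\in[0,1].$$
As $m\to\infty$, we have $f(1)\to\Phi(\epsilon)/2$ and $f(1/2)\to\Phi(\epsilon/2)/2$. Fix $m$ large enough that $f(1/2)<f(1)<v$. Any minimizer $c_*$ of $f$ is then less than $1$.

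Let $F^0_\mu(\beta)=r(\beta^\top\mu,H|\beta_1|)$. At $\mu=me_1$, this is minimized on the sphere by $(c_*,\sqrt{1-c_*^2}\,\omega)$ for every $\omega$ in the cube. As in B.2, Lemma B.2 applies to $F^0_{(m,\xi)}$ with $L=1/2$ and some $\gamma>0$ independent of $d$. Take $\delta=\min\{1/10,\gamma/4,v-f(1)\}$. Every learner then has expected excess at least $\gamma\eta/2$ for $F^0$.

Finally, use the box (2) with this $H$, with $R=2H/(\kappa-1)$, and with $\Lambda=\min\{\delta/2,\gamma\eta/8\}$. It is $(\rho,\kappa)$-bounded whenever $\rho\ge R+2H+1$. For every $p$ we have $\big|h(\beta)-H|\beta_1|\big|\le\Lambda$ on the sphere, so $|F_\mu-F^0_\mu|\le\Lambda$.

Every mean in the prior thus satisfies $\|\mu\|\le m+1$ and $V(\mu)\le f(1)+\delta/2+\Lambda\le v$. Moreover,
$$\mathbb E\Delta(\hat\beta)\ge\gamma\eta/2-2\Lambda\ge\gamma\eta/4.$$
Since $\eta=\delta\min\{1,\sqrt{d/n}\}$, Lemma 2.1 completes the proof for every $M\ge m+1$. ∎
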